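# Uncertainty Estimation Without the Matching Condition: An Exact Criterion at Rank One and an Obstruction at Rank Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what can replace the matching condition in estimator-based safe control. We consider a linear nominal model with measured state and an unknown time-invariant Lipschitz uncertainty. The uncertainty depends on state and input, vanishes at the origin, and has Jacobians in a known compact convex set. It has *rank one* if it enters along one direction or depends on one linear combination of states and inputs.

At rank one, a single sampled-data controller makes every plant in the class exponentially input-to-state stable if and only if each plant, when known, can be steered arbitrarily near the origin. No matching, minimum-phase or smallness assumption is needed. If no linear plant in the class has more than one uncontrollable mode, it suffices that these linear plants be stabilizable. For continuously differentiable nominal models whose linearizations meet the criterion, we obtain a filter that enforces state and input constraints near equilibria.

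At rank two the equivalence can fail. We give a third-order class in which every plant can be stabilized with uniform bounds when known, although no deterministic controller keeps all of them bounded.

## I. Introduction

Control barrier functions certify safety from a model of the plant [1]. When the model is inaccurate, the missing term can be estimated online. Daş, Wei and Burdick [2] do this for an uncertainty $\Delta(x,u)$ that depends on both state and input. They assume that it is matched and that its time derivative has a known bound. Backstepping [3] and model-free barrier designs [4] rely on triangular or relative-degree structure. These conditions are sufficient, and they leave open when estimating the uncertainty can substitute for knowing it.

For compact families of linear plants, adaptation can substitute for knowledge in stabilization [5], [6]. For Lipschitz uncertainty in discrete time it cannot, even with full actuation [7], [8]. In continuous time, exact controllability or stabilizability tests exist for certain *known* nonlinear plants, including classes of conewise linear systems [9] and convex processes [10], [11]. Without an input, testing the linear members of a Lipschitz class is not enough, because Kalman's conjecture is false [12].

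We answer the question for linear nominal models with measured state and rank-one uncertainty whose Jacobians lie in a known compact convex set.

1. One controller stabilizes the class exactly when each member can be stabilized separately (Theorem 1). In two broad cases this reduces to a test on the linear members, which is also necessary and sufficient for robust safety near the origin (Corollary 1).
2. For nonlinear nominal models, the criterion gives a stopping-distance barrier and a safety filter near equilibria (Theorem 2, Corollary 2).
3. The equivalence does not extend to all classes of rank two (Theorem 3).

The proof exploits the input dependence emphasized in [2]. Suppose the uncertainty responds symmetrically to large, brief motions. Then these motions produce a new two-sided control direction. If it responds asymmetrically, they produce a one-sided actuator along the uncertainty's own direction, through which an estimate can be compensated. Enlarging the set of fast directions is a classical device for known plants [13]. Here it is done from noisy measurements, uniformly over the class.

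Section II fixes the setting and Section III poses the problem. Section IV introduces the estimator, Section V proves the results, Section VI gives examples, and Section VII concludes.

## II. Preliminaries

*Notation:* Norms are Euclidean and $a^\pm=\max\{\pm a,0\}$. We write $z=(x,u)\in\mathbb R^n\times\mathbb R^m$, with $m\ge1$, and identify $x$ with $(x,0)$. A matrix $M=[A\ B]$ is also regarded as the pair $(A,B)$. For a subspace $V\subset\mathbb R^n$, we put $W=V\times\mathbb R^m$ and let $\Pi$ be the orthogonal projection onto $V^\perp$.

### A. Model Uncertainty

The plant and its measurement are

$$\dot x=F(x,u)+d(t),\qquad \hat x=x+\nu(t),\tag{1}$$

where $d$ is a bounded measurable disturbance and $\nu$ is bounded noise. Let $\mathcal P\subset\mathbb R^{n\times(n+m)}$ be a known nonempty compact convex set. Except in Section V-D, we assume the following.

**Assumption 1.** $F$ belongs to the class $\mathcal F$ of Lipschitz maps with $F(0)=0$ and $DF\in\mathcal P$ almost everywhere.

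Put $L=1+2\max_{M\in\mathcal P}\|M\|$. The class $\mathcal F$ is invariant under the scalings $F\mapsto F(r\,\cdot)/r$, $r>0$. It is compact for locally uniform convergence, by the Arzelà–Ascoli theorem and the convexity of $\mathcal P$.

### B. Rank of the Uncertainty

**Definition 1.** The *rank* of $\mathcal P$ is the largest rank of a difference of two of its elements.

If the rank is at most one, the differences span a linear space of matrices of rank at most one. Such matrices share either a column direction or a row direction. Hence, for any base point $M\in\mathcal P$, one of the following holds with a compact convex set $K\ni0$.

- **Column type:** $F(z)=Mz+q\Delta(z)$, where $\|q\|=1$, $\Delta$ is scalar and $\nabla\Delta\in K$.
- **Row type:** $F(z)=Mz+\Delta(c^Tz)$, where $\Delta:\mathbb R\to\mathbb R^n$ and $\Delta'\in K$.

In the column type, let $\sigma(z)=\max_{k\in K}k^Tz$. The gradient condition is equivalent to

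$$\Delta(z)-\Delta(z')\le\sigma(z-z')\quad\text{for all }z,z'.\tag{2}$$

In particular, $\Delta\le\sigma$. The vector $q$ need not lie in the range of $B$.

### C. Two Necessary Conditions

If every known plant can be steered arbitrarily near the origin, the following conditions hold.

**(C1)** Every pair in $\mathcal P$ is stabilizable.

**(C2)** Suppose $F\in\mathcal F$ and $V$ are such that $\Pi F(x,u)$ depends only on $\xi=\Pi x$. Then every solution of $\dot\xi=\Pi F(\xi,0)$ in $V^\perp$ satisfies $\inf_{t\ge0}\|\xi(t)\|=0$.

Condition (C2) concerns only subsystems that are completely disconnected from the input.

## III. Problem Statement and Motivation

A *controller* is a deterministic causal map from measurements to locally bounded inputs for which the closed loop is well posed. It may depend on $\mathcal P$, but not on $F$. A *sampled-data* controller measures periodically, holds its input between samples, and may use memory. We seek a controller and constants $\Gamma,\beta>0$ such that

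$$\|z(t)\|\le\Gamma\big(e^{-\beta t}\|x(0)\|+\|d\|_\infty+\|\nu\|_\infty\big)\tag{3}$$

for all $F\in\mathcal F$, $x(0)$, $d$, $\nu$ and $t\ge0$. Since $z$ includes the input, (3) can enforce state and input constraints together.

The next example shows why the uncertainty cannot be treated as a signal with a sector bound.

**Example 1.** Consider

$$\dot x_1=2x_1-x_2+u,\qquad \dot x_2=x_1+2x_2+w,\tag{4}$$

with $x(0)\ne0$ and piecewise constant $u$. Let $w=|u|\operatorname{sgn}x_2$, using the sign of $x_1$ when $x_2=0$. Then $H=|x_1|+|x_2|$ satisfies $\dot H\ge H$. Switches do not accumulate, because $x_1=\pm H$ at zeros of $x_2$, with alternating signs.

Thus no sampled-data controller keeps (4) bounded against all signals with $|w|\le|u|$. We will nevertheless obtain (3) for $w=\Delta(u)$ with any prescribed Lipschitz bound.

## IV. Uncertainty Estimator

We temporarily give the controller fictitious instantaneous motions. They will be removed one dimension at a time.

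**Definition 2.** Let $J\subset\mathbb R^n$ be a subspace or a ray. A *$J$-procedure* uses past measurements to choose a sequence of moves of two kinds:

- a *hold* applies a constant input $u$ to $\dot x=F(x,u)$ for a time $\tau$;
- a *jump* adds a vector $v\in J$ to the state.

The procedure has *size* $N$ if the number of moves and all values of $\|u\|,\tau,\|v\|$ never exceed $N$. It runs at *tolerance* $\varepsilon$ if each move is followed by an arbitrary displacement of norm at most $\varepsilon$, and the state is measured, initially and after each move, with error at most $\varepsilon$.

We call $J$ *sufficient* if one procedure of finite size, at some positive tolerance, takes every $\|x\|\le1$ to $\|x\|\le1/2$ for every $F\in\mathcal F$.

Size need only be checked on the runs just described, since the procedure can stop before exceeding it on any other run. By Gronwall's inequality, the states visited are uniformly bounded.

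**Lemma 1.** *The radii $1$ and $1/2$ in Definition 2 can be replaced by any positive radii when $J$ is sufficient. If all subspaces of a given dimension are sufficient, then for fixed radii they admit a common size and tolerance.*

*Proof.* For the first claim, rescale and concatenate procedures, using the scale invariance of $\mathcal F$. For the second, project the jumps of a procedure for $V$ onto a nearby subspace. The resulting procedure works with the same size and half the tolerance. Compactness of the Grassmannian finishes the proof. ∎

A *probe* at $\zeta=(v,u)\in W$ consists of jumping by $v$, holding $u$ for a time $\tau$, and jumping by $-v$. If it takes $x$ to $x_{\rm new}$, its estimate is

$$\hat F=(\hat x_{\rm new}-\hat x)/\tau .$$

**Lemma 2.** *For $x,\zeta$ in bounded sets and $0<\tau,\varepsilon\le1$, there is a constant $C$, independent of $F$, such that*

$$\|x_{\rm new}-x-\tau F(x+\zeta)\|\le C(\tau^2+\varepsilon),\qquad \|\hat F-F(x+\zeta)\|\le C(\tau+\varepsilon/\tau).$$

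*Proof.* During the hold, the state remains within $O(\tau+\varepsilon)$ of $x+v$. Integrate the Lipschitz vector field and add the displacement and measurement errors. ∎

We always choose $\tau$ after all other design parameters, and the tolerance last. Lemma 2 then has two uses.

**Reading.** A $V$-procedure can determine finitely many values $F(x+\zeta)$ to any accuracy, with arbitrarily small net motion.

**Emulation.** Suppose each step of length $\tau$ changes the state by $\tau Y(t,x)$, up to an arbitrarily small multiple of $\tau$. The error estimate for Euler's method shows that the procedure follows $\dot x=Y(t,x)$ to any accuracy on a bounded time interval. All fields below are uniformly Lipschitz in $x$ and depend on time through finitely many piecewise continuous functions. The accuracy is therefore uniform over $\mathcal F$.

## V. Main Results

### A. Method 1: One-Sided Compensation

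An actuator that pushes only along $+q$ can raise $\Delta(z)$ to any value above $\sigma(z)$. The next lemma shows that this is enough. It belongs to the theory of convex processes [10], [11], and we include a direct proof.

**Lemma 3.** *Let $q\in\mathbb R^n$, and let $K\subset\mathbb R^{n+m}$ be compact and convex, with $0\in K$ and support function $\sigma$. Suppose $[A\ B]+qk^T$ is stabilizable for every $k\in K$. Then from every initial state there are piecewise continuous $u,w$ such that*

$$\dot x=Ax+Bu+qw,\qquad w\ge\sigma(x,u),\qquad x(t)\to0.\tag{5}$$

*Proof.* The case $q=0$ is immediate, so let $q\ne0$. Write $[A_k\ B_k]=[A\ B]+qk^T$. By compactness there is $\beta>0$ such that $[A_k-\lambda I\ \ B_k]$ has rank $n$ for all $k\in K$ and all real $\lambda\ge-\beta$. Decrease $\beta$ so that some linear feedback gives $(A,B)$ decay rate $\beta$.

Let $X$ be the reachable subspace of $(A,[B\ q])$, and put

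$$N_\lambda=\{(x,u,w)\in X\times\mathbb R^m\times\mathbb R:\ \lambda x=Ax+Bu+qw\}.$$

By the Hautus test on $X$, this space has dimension $m+1$ and varies continuously with $\lambda$.

For $\lambda\ge-\beta$, its convex subset $N_\lambda^+=\{w>\sigma(z)\}$ is nonempty. Otherwise $w$, which is a linear function of $z$ on $N_\lambda$, would be dominated by $\sigma$. The Hahn–Banach theorem would give $k\in K$ with $w=k^Tz$ on $N_\lambda$. The kernel of $[A_k-\lambda I\ \ B_k]$ would then have dimension at least $m+1$, a contradiction.

The sets $N_\lambda^+$ are convex and admit local continuous selections in $\lambda$. Hence the set $E\subset X$ of their $x$-components, over all $\lambda\ge-\beta$, is connected.

Call a trajectory on a compact interval *strict* if $\inf(w-\sigma(z))>0$. Let $\mathcal R$ be the cone of states reached from zero by strict trajectories.

For $(\bar x,\bar u,\bar w)\in N_\lambda^+$, the trajectory $e^{\lambda t}(\bar x,\bar u,\bar w)$ is strict on $[0,1]$. By controllability on $X$, small changes of $(u,w)$ accommodate small changes of both endpoints. So $\bar x$ has a neighborhood $O\subset X$ such that any $x'\in O$ can be joined strictly to $e^\lambda x''$, for any $x''\in O$. Consequently $O$ is either contained in $\mathcal R$ or disjoint from it.

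For large $\lambda$, apply $u=0$ and $w=\lambda e^{\lambda t}$ from zero. Then $\|x(t)\|\le2\|q\|e^{\lambda t}$, so the trajectory is strict. Moreover,

$$e^{-\lambda t}x(t)\longrightarrow\lambda(\lambda I-A)^{-1}q\in E.$$

This limit lies in the closure of $\mathcal R$, and hence in $\mathcal R$. Connectedness gives $E\subset\mathcal R$.

We can therefore go strictly from zero to the $x$-component of a point of $N_{-\beta}^+$, and then follow its exponential trajectory. The resulting trajectory tends to zero and satisfies $w-\sigma(z)\ge a e^{-\beta t}$ for some $a>0$.

Finally, take a trajectory from the desired initial state with $w=0$ and $z=O(e^{-\beta t})$. Add a sufficiently large multiple of the preceding trajectory. Subadditivity of $\sigma$ gives (5). ∎

**Lemma 4.** *Assume (C1). In the column type, both rays $\pm[0,\infty)q$ are sufficient. In the row type, every subspace $V$ with $c\not\perp W$ is sufficient.*

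*Proof. Column type.* For an initial state in the unit ball, take a trajectory $(x^r,u^r,w^r)$ from Lemma 3 and stop it when $\|x^r\|<1/4$. Since $w^r\ge\sigma\ge\Delta$ along it, $x^r$ solves

$$\dot x=Ax+Bu^r(t)+q\max\{\Delta(x,u^r(t)),w^r(t)\}\tag{6}$$

for every admissible $\Delta$. Solutions of (6) from a neighborhood of $x^r(0)$, independent of $\Delta$, also end in $\|x\|<1/4$. Finitely many such neighborhoods cover the unit ball, and an accurate measurement selects one containing the state.

To emulate (6), hold $u^r$ for a time $\tau$, compute

$$\hat\Delta=q^T(\hat F-A\hat x-Bu^r),$$

and jump by $\tau(w^r-\hat\Delta)^+q$. For the opposite ray, replace $(q,K,\Delta)$ by $(-q,-K,-\Delta)$.

*Row type.* Given $k_+,k_-\in K$, apply Lemma 3 with base matrix $M+k_-c^T$, column $k_+-k_-$ and gradient set $[0,1]c$. The corresponding pairs all lie in $\mathcal P$. For each $\|x_0\|\le1$ we obtain $u^r,w^r$ that steer

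$$\dot x=Mz+wk_+-(w-y)k_-\tag{7}$$

into $\|x\|<1/4$, where $z=(x,u^r)$, $y=c^Tz$ and $w=\max\{y^+,w^r\}$. The same signals work for nearby $(k_+,k_-,x_0)$. Finitely many signals therefore suffice, and their trajectories are uniformly bounded. Choose $R>1+\sup(2w+|y|)$ over these trajectories.

Take $\zeta_1\in W$ with $c^T\zeta_1=1$. Probes along $\zeta_1$ read

$$k_\pm=\Delta(\pm R)/(\pm R)\in K$$

accurately enough to select a suitable pair of signals.

In each step, probe the three points $z+(a-y)\zeta_1$ with $a=R,-R,0$. Use the respective time fractions $w/R$, $(w-y)/R$ and $1-(2w-y)/R$. The mean of $a$ is $y$, so the mean velocity is the right side of (7). This emulates (7). ∎

### B. Method 2: Enlarging the Fast Subspace

In this subsection, $\mathcal P$ is either of column type, or of row type with $c\perp W$.

**Lemma 5.** *Assume (C1). Suppose no matrix in $\mathcal P$ maps $W$ into $V$, and all subspaces of dimension $\dim V+1$ are sufficient. Then $V$ is sufficient.*

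*Proof.* There is $\kappa>0$ such that

$$\max_{\zeta\in W,\ \|\zeta\|=1}\|\Pi G(\zeta)\|\ge3\kappa\qquad\text{for all }G\in\mathcal F.\tag{8}$$

Otherwise, by compactness, some $\Pi G$ vanishes on the unit sphere of $W$. Mollify $G$ and average its Jacobian over the unit ball of $W$. These averages lie in $\mathcal P$. By the divergence theorem, any limit of them as the mollification vanishes maps $W$ into $V$. This contradicts the hypothesis.

By Lemmas 1 and 4, there are procedures taking radius $2$ to radius $1/2$ for all subspaces of dimension $\dim V+1$ and, in the column type, for both rays. Choose a common size $N\ge1$ and tolerance $\varepsilon_0\le1$. Set

$$\eta=\frac{\kappa\varepsilon_0}{2N},\qquad \bar s=\frac{2N}{\eta},\qquad \gamma=\frac{\varepsilon_0}{8\bar s}\le\frac{\eta}{16}.$$

For large $R$, let $G=F(R\,\cdot)/R\in\mathcal F$. Then

$$\|F(x+R\zeta)/R-G(\zeta)\|\le L\|x\|/R.\tag{9}$$

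We can thus read $G$ within $\gamma$ on a finite symmetric $(\kappa/L)$-net of the unit sphere of $W$, ending with $\|x\|\le2$. By (8), the readings $b_\pm$ of $G(\pm\zeta)$ at some net point satisfy $\|\Pi b_+\|\ge\kappa$.

Repeated probes at $\pm R\zeta$, with total duration $s/R$, emulate $dx/ds=F(x\pm R\zeta)/R$. By (9), for $0\le s\le\bar s$ they translate the state by $sb_\pm$ with error at most $2\bar s\gamma=\varepsilon_0/4$. Here $R$ is chosen large enough for all states visited by the procedures above. There are two cases.

*Case 1: $\|b_++b_-\|\le\eta$.* Run the procedure for $V+\mathbb Rb_+$. Each of its jumps is $v+sb_+$, with bounded $v\in V$ and $|s|\le N/\kappa$. Jump by $v$. Then translate by $sb_+$ if $s\ge0$, and by $|s|b_-$ otherwise. The error is at most

$$N\eta/\kappa+\varepsilon_0/4+\varepsilon<\varepsilon_0.$$

*Case 2: $\|b_++b_-\|>\eta$.* This cannot occur in the row type, where $G$ is linear on $W$. In the column type, $G(\zeta)+G(-\zeta)$ is a multiple of $q$. Therefore $\theta=q^T(b_++b_-)$ satisfies

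$$\|b_++b_--\theta q\|\le2\gamma,\qquad |\theta|\ge\eta/2.$$

Run the procedure for the ray through $\theta q$. Each jump is $s\theta q$ with $0\le s\le\bar s$. Translating by $sb_+$ and then by $sb_-$ reproduces it within $3\varepsilon_0/4$.

In both cases, a $V$-procedure of finite size reproduces a successful procedure within that procedure's tolerance. ∎

It remains to treat subspaces that the uncertainty can make invariant.

**Lemma 6.** *Assume (C2). If some $M\in\mathcal P$ maps $W$ into $V$, then $V$ is sufficient.*

*Proof.* Use this $M$ as base point. In the column type, define for $\gamma>0$

$$\phi_\pm(z)=\min_{\zeta\in W}\big(\Delta(z+\zeta)^\pm+\gamma\|\zeta\|\big),\qquad \Delta_\gamma=\phi_+-\phi_-,$$

and put $F_\gamma(z)=Mz+q\Delta_\gamma(z)$.

Property (2) holds for the zero function and is preserved by translations, added constants, infima and suprema. Hence $\phi_+$ and $-\phi_-$ satisfy it. Both are $\gamma$-Lipschitz along $W$.

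Since $0\le\phi_\pm\le\Delta^\pm$, at least one of $\phi_\pm$ vanishes at each point. So $\nabla\Delta_\gamma$ equals $\nabla\phi_+$ or $-\nabla\phi_-$ almost everywhere. It follows that $F_\gamma\in\mathcal F$ and that $\Pi F_\gamma$ is $\gamma$-Lipschitz along $W$.

The value $\Delta_\gamma(z)$ is attained by the actual uncertainty. For example, suppose $\Delta(z)\ge0$. A minimizer $\zeta$ for $\phi_+(z)$ satisfies

$$\|\zeta\|\le L\|z\|/\gamma,\qquad \Delta(z+\zeta)\le\Delta_\gamma(z)\le\Delta(z).$$

The intermediate value theorem gives a point of the segment from $z$ to $z+\zeta$ where $\Delta=\Delta_\gamma(z)$. The other sign is symmetric.

A $V$-procedure can now emulate

$$\dot\xi=\Pi F_\gamma(\xi,0),\qquad \xi\in V^\perp.\tag{10}$$

It jumps to $V^\perp$ and reads $\Delta(\xi+\zeta)$ on a fine net of the bounded set of relevant $\zeta$. From these readings it approximates $\Delta_\gamma(\xi)$ and selects a net point with nearly that value. It probes there for a time $\tau$ and repeats. Since $\Pi M\zeta=0$, this is an approximate Euler step for (10).

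In the row type, $\Pi F$ is already constant along $W$. We put $F_\gamma=F$ and use zero input.

For some $\gamma$, every solution of (10) from the unit ball enters $\|\xi\|<1/4$ by time $1/\gamma$, for every $F$. Otherwise, take counterexamples with $\gamma\to0$. Compactness gives a limit $F_0\in\mathcal F$ with $\Pi F_0$ constant along $W$, and a solution with $\|\xi(t)\|\ge1/4$ for all $t$. This contradicts (C2).

Emulate (10) with this $\gamma$ until $\|\Pi\hat x\|\le1/3$, and then jump to $V^\perp$. ∎

### C. The Exact Criterion

**Theorem 1.** *Let $\mathcal P$ be compact and convex, of rank at most one. The following are equivalent.*

*(a) One sampled-data controller achieves (3) for all $F\in\mathcal F$.*

*(b) For every $F\in\mathcal F$ and every initial state, with $d=0$, some locally bounded input gives $\inf_t\|x(t)\|=0$. The input may depend on $F$.*

*(c) Conditions (C1) and (C2) hold.*

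*Proof.* Clearly (a) implies (b). Applying (b) to linear plants and to disconnected subsystems gives (c).

Assume (c). The space $\mathbb R^n$ is sufficient, using one jump. Lemmas 4–6 cover every case of a downward induction on $\dim V$. Hence $\{0\}$ is sufficient, and no fictitious motion is needed.

By Lemma 1, there is a procedure that first holds $u=0$ for one time unit and, overall, takes radius $1$ to radius $1/8$. Round its hold times up to multiples of a small sampling period, using at most half the tolerance. Its duration then lies in a fixed interval $[1,T]$.

The controller works in cycles. At the start $t_j$ of a cycle, it sets $r=2\|\hat x(t_j)\|$ and runs this procedure scaled by $r$. If $r=0$, it holds zero for the duration of the first move.

Put $D=\|d\|_\infty+\|\nu\|_\infty$. Inputs are bounded by a fixed multiple of $r$, so Gronwall's inequality gives

$$\|z(t)\|\le C(\|x(t_j)\|+D)\tag{11}$$

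throughout the cycle.

There is $\varepsilon_1\in(0,1/4]$ such that $D\le\varepsilon_1r$ keeps all errors within the scaled tolerance. In that case $r/4\le\|x(t_j)\|\le r$, and so

$$\|x(t_{j+1})\|\le r/8\le\|x(t_j)\|/2.$$

If $D>\varepsilon_1r$, then $\|x(t_j)\|\le(1+1/(2\varepsilon_1))D$, and we use (11). In either case,

$$\|x(t_{j+1})\|\le\tfrac12\|x(t_j)\|+C'D.$$

Iterating, and using (11) and $t_{j+1}-t_j\le T$, proves (3). ∎

Condition (C2) cannot be dropped in general, as counterexamples to Kalman's conjecture show when the input has no effect [12]. It is automatic in the following cases.

**Corollary 1.** *Let $\mathcal P$ have rank at most one. Suppose that either*

*(i) every pair in $\mathcal P$ has at most one uncontrollable mode, counted with multiplicity; or*

*(ii) $\mathcal P$ is of row type and the transfer function of $M$ from $u$ to $c^Tz$ is nonzero.*

*Let $Z\subset\mathbb R^{n+m}$ be a compact neighborhood of zero. Then (C1) is equivalent to statement (a). It is also equivalent to the existence of a controller and $\delta>0$ that keep $z(t)\in Z$ for all $F\in\mathcal F$ whenever $\|x(0)\|,\|d\|_\infty,\|\nu\|_\infty\le\delta$.*

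*Proof.* Assume (C1), and let $F,V$ be as in (C2). Almost every Jacobian of $F$ maps $W$ into $V$.

Under (i), this forces $\dim V^\perp\le1$. In dimension one, the disconnected vector field vanishes at zero. Its derivative is almost everywhere an uncontrollable mode, and hence negative. Its solutions tend to zero.

Under (ii), $c\not\perp W$. Otherwise $MW\subset V$, and the transfer function would vanish. The relation $\Pi(M+kc^T)W=0$ then determines $\Pi k$ uniquely. The disconnected system is therefore linear, and it is Hurwitz by (C1).

Thus (C2) holds. Theorem 1 gives (a), and (3) gives safety for small $\delta$.

If (C1) fails, some linear plant has an uncontrollable mode $\lambda$ with $\operatorname{Re}\lambda\ge0$. When $\operatorname{Re}\lambda>0$, an arbitrarily small initial state makes this mode unbounded. When $\lambda=i\omega$, an arbitrarily small disturbance proportional to $\cos\omega t$ does so. No input prevents either. ∎

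### D. A Safety Filter for Nonlinear Nominal Models

Now consider, with exact state measurements,

$$\dot x=F(z)=F_n(z)+\Delta(z),\qquad F_n(z)=\hat f(x)+\hat g(x)u.$$

Here $F_n$ is continuously differentiable. The uncertainty is Lipschitz, with $D\Delta\in\mathcal D$ almost everywhere, where $\mathcal D$ is compact, convex and of rank at most one. It need not vanish at zero. Let $Z$ be a compact set of admissible state-input pairs.

**Theorem 2.** *Suppose $DF_n(\bar z)+\mathcal D$ satisfies (C1) and (C2) for every $\bar z\in Z$. Then there is $\tau_d>0$, independent of $\Delta$, with the following property. Define*

$$h(z)=\operatorname{dist}(z,Z^c)-\tau_d\|F(z)\|.$$

*Whenever $h(z_0)>0$, a sampled-data controller that is given $z_0=(x(0),u_0)$, but not $\Delta$, achieves*

$$\|z(t)-z_0\|\le\tau_d\|F(z_0)\|\quad\text{and}\quad z(t)\in Z\qquad\text{for all }t\ge0.$$

*Proof.* Fix $\bar z$ and take the controller of Theorem 1 for $DF_n(\bar z)+\mathcal D$, with gain $\Gamma$. Choose $\rho>0$ so that $\|DF_n-DF_n(\bar z)\|\le1/(2\Gamma)$ within distance $2\rho$ of $\bar z$.

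For $\|z_0-\bar z\|<\rho$ and $\zeta=z-z_0$, the dynamics are

$$\dot x=\big[DF_n(\bar z)\zeta+\Delta(z_0+\zeta)-\Delta(z_0)\big]+F(z_0)+r(\zeta).$$

The bracket belongs to the design class, and $\|r(\zeta)\|\le\|\zeta\|/(2\Gamma)$ for $\|\zeta\|\le\rho$. Temporarily compose $r$ with the radial projection onto this ball.

Apply the controller in the shifted coordinates, regarding the last two terms as a disturbance. By (3) and causality,

$$\sup_{[0,t]}\|\zeta\|\le\Gamma\|F(z_0)\|+\tfrac12\sup_{[0,t]}\|\zeta\|.$$

Thus $\|\zeta\|\le2\Gamma\|F(z_0)\|$. The projection is inactive if this bound is at most $\rho$.

Cover $Z$ by finitely many of these balls. Choose $\tau_d\ge2\Gamma\max\{1,\operatorname{diam}Z/\rho\}$ for each of them. Then $h(z_0)>0$ implies both the required smallness and $z(t)\in Z$. ∎

The function $h$ is a time-headway barrier: it compares the distance to the constraint with the current speed. The estimator of [2] can monitor it, with Theorem 2 supplying a backup controller in the manner of [14].

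**Corollary 2.** *Assume also that $\|\Delta\|\le\delta_b$ on $Z$, with $\delta_b$ known, and that the nominal input is Lipschitz in time with a known constant. For every $\epsilon>0$ there is a filter that keeps $z(t)\in Z$ for all $t\ge0$ whenever $h(z(0))\ge\epsilon$. It leaves the nominal input unchanged as long as $h>\epsilon$.*

*Proof.* While the nominal input is applied and $z\in Z$, the signals $\Delta(z(t))$ and $h(z(t))$ have known Lipschitz constants $L_\Delta,L_h>0$. In particular, $h\ge\epsilon/2$ until $t_0=\epsilon/(2L_h)$. Use the estimator

$$\hat\Delta=\lambda x-\xi,\qquad \dot\xi=\lambda(F_n+\hat\Delta),\qquad \hat\Delta(0)=0.$$

It obeys $\dot{\hat\Delta}=\lambda(\Delta-\hat\Delta)$, so its error is at most $\delta_be^{-\lambda t}+L_\Delta/\lambda$.

Let $\hat h$ be $h$ with $\hat\Delta$ in place of $\Delta$. For large $\lambda$, we have $|\hat h-h|\le\epsilon/3$ from $t_0$ on. Switch permanently to the backup controller at the first $t\ge t_0$ with $\hat h\le2\epsilon/3$. Up to that time $h>0$, and at that time $0<h\le\epsilon$. ∎

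### E. Failure at Rank Two

Consider the class

$$\begin{aligned}\dot x_1&=316x_1+u_1+\Delta_1(x),\\ \dot x_2&=300x_2+u_2,\\ \dot x_3&=300x_3-x_2+\Delta_2(u),\end{aligned}\tag{12}$$

where $\Delta_1(0)=\Delta_2(0)=0$, $|\partial\Delta_1/\partial x_i|\le3$ and $|\partial\Delta_2/\partial u_i|\le4$. Its Jacobian set $\mathcal P$ is a box of rank two. Put $H(x)=x_3+2|x_1|$.

**Theorem 3.** *Let $d=\nu=0$ in the class (12).*

*(i) Every pair in $\mathcal P$ is controllable. There are $\Gamma,\beta>0$ such that every plant and initial state admit an input with $\|z(t)\|\le\Gamma e^{-\beta t}\|x(0)\|$.*

*(ii) For every deterministic causal controller and every initial state with $H(x(0))>0$, some plant in the class has $\|x(t)\|\to\infty$.*

*Proof of (i).* Let $T=70$. Take a measurable path $[A(t)\ B(t)]\in\mathcal P$ and a nonzero solution of $\dot p=-A^Tp$. We first show that $B^Tp$ cannot vanish almost everywhere on $[0,T]$.

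If it did, then $|p_1|,|p_2|\le4|p_3|$, so $p_3$ would never vanish. The ratios $r_i=p_i/p_3\in[-4,4]$ would satisfy

$$\dot r_1=-(16+k_1)r_1+k_3r_1^2,\qquad \dot r_2=1-k_2r_1+k_3r_1r_2,$$

with $|k_i(t)|\le3$. Hence $|r_1(t)|\le4e^{-t}$ and $\dot r_2\ge1-15|r_1|$. This gives $r_2(T)-r_2(0)\ge10$, which is impossible. Taking constant paths shows that every pair is controllable.

Paths in $\mathcal P$ form a weak-* compact set, and weak-* convergence gives uniform convergence of the normalized adjoint solutions. Consequently there is $\kappa>0$ such that, for all paths,

$$\int_0^T\|B^Tp\|\,dt\ge\kappa\|p(T)\|.\tag{13}$$

For smooth $F\in\mathcal F$, put $\varphi(u)=\|x(T)\|$ on $L^\infty([0,T];\mathbb R^2)$. This function is continuous and nonnegative. Ekeland's principle [15] gives $u$ with $\|u\|_\infty\le2\varphi(0)/\kappa$ and

$$\varphi(u')\ge\varphi(u)-\tfrac\kappa2\|u'-u\|_\infty\quad\text{for all }u'.$$

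Suppose $x(T)\ne0$. Linearize along this trajectory and set $p(T)=x(T)/\|x(T)\|$. Vary the input in the direction $-B^Tp/\|B^Tp\|$, taken as zero where $B^Tp=0$. By (13), $\varphi$ decreases at rate at least $\kappa$, a contradiction.

Thus $x(T)=0$, with $\|u\|_\infty\le2e^{LT}\|x(0)\|/\kappa$. For general $F$, use the input for a close mollification, normalized to vanish at zero. It achieves $\|x(T)\|\le\|x(0)\|/2$ with the same input bound. Repetition proves (i).

*Proof of (ii).* As in [7], we construct the plant along the closed-loop trajectory. Put

$$S(x)=\max\{H(x)+2|x_2|,\ |x_2|\},$$

$$\Delta_1(x)=\psi(\log S(x))\,|x_2|,\qquad \Delta_2(u)=4|u_1|+4|u_2|,$$

with $\Delta_1=0$ where $S=0$. Since $|\partial_iS|\le2$ and $|x_2|\le S$, this plant is admissible for every $1$-Lipschitz function $\psi:\mathbb R\to[-1,1]$.

Write $y=e^{-300t}x$, $v=e^{-300t}u$ and $s(t)=\log S(x(t))$. Then

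$$\dot y_1=16y_1+v_1+\psi(s)|y_2|,\qquad \dot y_2=v_2,\qquad \dot y_3=-y_2+4|v_1|+4|v_2|.$$

Let $\tau=1/24$, $t_j=j\tau$ and $H_j=H(y(t_j))$. Suppose inductively that $H_j>0$.

*Step 1: the trajectory keeps reaching new values of $s$.* For any $\psi$, and for $t\in[t_j,t_{j+1}]$,

$$\tfrac{d}{dt}H(y)\ge-3|y_2|+4|v_2|,\qquad \int_{t_j}^t|y_2|\le\tau\Big(|y_2(t)|+\int_{t_j}^t|v_2|\Big).$$

These inequalities give $H(y)+|y_2|\ge H_j$. Therefore

$$S(y)=H(y)+2|y_2|\ge H_j,\qquad \tfrac{d}{dt}S(y)\ge-3|y_2|\ge-3S(y).$$

Hence $\dot s\ge297$, whatever the input.

*Step 2: choosing the next part of $\psi$.* Start with $\psi=0$. At time $t_j$, let $a_j=\operatorname{sgn}y_1(t_j)$, with $a_j=1$ at zero. Redefine $\psi$ beyond $s(t_j)$ so that it moves at unit speed to $a_j$ and then stays constant.

By Step 1 and causality, the trajectory up to $t_j$ is unchanged. Also $\psi(s(t))=a_j$ after a delay of at most $2/297<\tau/6$.

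*Step 3: $H_{j+1}\ge H_j$.* All integrals are now over $[t_j,t_{j+1}]$. Put $I=\int|y_2|$, so that $\sup|y_2|\le I/\tau+\int|v_2|$. Since $e^{16\tau}<2$, variation of constants gives

$$\begin{aligned}|y_1(t_{j+1})|\ge a_jy_1(t_{j+1})&\ge|y_1(t_j)|+I-3\cdot\tfrac\tau6\sup|y_2|-2\!\int\!|v_1|\\&\ge|y_1(t_j)|+\tfrac12I-\tfrac\tau2\!\int\!|v_2|-2\!\int\!|v_1|.\end{aligned}$$

We also have

$$y_3(t_{j+1})\ge y_3(t_j)-I+4\!\int\!(|v_1|+|v_2|).$$

Adding twice the first estimate to the second proves the claim.

Since $s(t_j)\to\infty$, these choices define one admissible time-invariant function $\psi$. Its closed-loop trajectory satisfies $S(x(t))\ge e^{300t}H_0$, which proves (ii). ∎

### F. Discussion

In Theorem 3 the initial state can be arbitrarily small. No compact safe set can therefore be guaranteed from a neighborhood of the origin, even with exact continuous measurements and unlimited input. The input that stabilizes a known plant depends on values of $\Delta_1$ that the trajectory has not yet visited, and no estimator can supply them.

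The theorem does not exclude particular classes of higher rank, such as those handled under matching assumptions. It shows that one is the largest rank for which Theorem 1 holds for every $\mathcal P$.

The positive results establish existence. Their constants come from compactness, so the probes may be very large and the sampling very fast. The set $\{h>0\}$ is a neighborhood of the interior equilibria of the actual plant, and we do not claim that it is the largest safe set.

## VI. Examples

### A. Example 1 Revisited

Let $w=\Delta(u)$ in (4), with $\Delta(0)=0$ and Lipschitz bound $\delta_L$. The state matrix has no real eigenvector, so every input column $(1,k)^T$ gives a controllable pair. Corollary 1 yields (3) for every finite $\delta_L$. The description by a sector-bounded signal already fails at $\delta_L=1$.

### B. Unmatched Double Integrator

Consider $\dot x_1=x_2+\Delta(x,u)$, $\dot x_2=u$, with $\Delta(0)=0$ and $\|\nabla\Delta\|\le\delta_L$. A constraint on $x_1$ has nominal input relative degree two and disturbance relative degree one, so it falls outside [2].

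The linear plant with gradient $k$ is uncontrollable exactly when $1+k_2+k_1k_3=0$, and it then has one uncontrollable mode. If $\|k\|<1$, then

$$|k_2+k_1k_3|<|k_2|+\tfrac12(1-k_2^2)\le1.$$

The choice $k=(0,-1,0)$ gives an uncontrollable mode at zero. Robust safety in the sense of Corollary 1 is therefore possible exactly when $\delta_L<1$.

### C. Non-Minimum-Phase Plants

Consider the observer canonical realization of

$$a_0(s)y=a_1(s)u+a_2(s)\Delta(y),\qquad \Delta(0)=0,\quad |\Delta'|\le\delta_L.$$

Here $a_0$ is monic, $a_1$ and $a_2$ have lower degree, and $a_1\ne0$. For slope $k$, the uncontrollable modes are the common roots of $a_1$ and $a_0-ka_2$. By Corollary 1(ii), robust safety is possible exactly when

$$\delta_L<\min\{|k|:\ k\in\mathbb R,\ a_0(s)=ka_2(s)\text{ for some }s\text{ with }a_1(s)=0,\ \operatorname{Re}s\ge0\},$$

where $\min\emptyset=\infty$. This is a structured version of the real stabilizability radius [16], here exact for the entire nonlinear class. An unstable zero at which $a_0/a_2$ is not real imposes no limit.

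## VII. Conclusions and Future Work

For linear nominal models with measured state and rank-one Lipschitz uncertainty, a class can be stabilized by one controller whenever its members can be stabilized separately. This gives an exact criterion in place of the matching condition, and a safety filter near equilibria of nonlinear plants. At rank two, estimation can fail where knowledge succeeds.

Open problems include useful bounds on the probing amplitude and stopping distance, output feedback, and a description of the higher-rank classes for which the equivalence survives.
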